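# Sharp bounds on the dimension of rational realizations of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defourneau and Petreczky showed that a continuous-time recurrent neural network (RNN) with $n$ neurons and $K$ input values is realized by a rational system with $n+nNK$ states, where $N$ depends on the activation function. We determine how far this number can be lowered. To every non-constant, globally Lipschitz, analytic activation satisfying an algebraic differential equation, we attach integers $r\ge g\ge0$ and $\epsilon\in\{0,1\}$. With $K\ge2$ input values and $n_y$ outputs, the observation algebra has transcendence degree exactly
$$n\big(g+(r-g)K\big)+\epsilon\min(n,n_y)$$
for almost all weights, initial states and input values. No network exceeds this value. A nondegenerate rational realization needs as many states as the transcendence degree, and one more always suffices. Generically, the least number of states is $n+\min(n,n_y)$ for tanh, $n(K+1)$ for arctan and $n(2K+1)$ for GELU. For every $N$ we construct a sigmoid for which $n+nNK$ states are generically necessary when $K\ge2$ and $n_y\ge n$.

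## I. Introduction

Methods of computer algebra can be applied to an RNN once it has been rewritten as a rational system. Their cost depends strongly on the number of states of that system. Defourneau and Petreczky [1] gave a general rewriting, for activations that are rational functions of a solution of $N$ first-order rational differential equations. It uses $n+nNK$ states. They also showed that an RNN is minimal if the transcendence degree of its observation algebra, the analogue of the Hankel rank, reaches the dimension of their construction. This leaves three questions.

1. Are $n+nNK$ states ever necessary?
2. For a given activation, what is the least number of states, and how does it depend on $K$?
3. For which activations can the minimality conditions of [1] be met?

Each neuron evaluates $K$ translates of the activation, and the construction of [1] treats them as unrelated. Translates of tanh are rational functions of one another, whereas translates of arctan are algebraically independent. We show that the redundancy among generic translates is measured by one field, namely the functions common to the differential fields of all translates. We then show that a generic network has no other redundancy.

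- We compute the transcendence degree exactly for $K\ge2$ and generic weights, initial state and input values. It is affine in $K$, with slope $n(r-g)$.
- We show that the slope does not require generic weights. It is the same for every network with invertible $A$ and no zero row in $B$ that satisfies the accessibility and observability rank conditions, when generic input values are added.
- We realize every pair $(r,g)$ by a bounded increasing activation. The case $g=0$ shows that the bound of [1] cannot be improved in general.
- We show that, for $K\ge2$, the rank conditions of [1] are never satisfied by tanh, the logistic function, arctan, softplus, SiLU or GELU. We replace them by a condition that holds generically.

The link between rational realizations and the observation field is due to Wang and Sontag [3] and to Němcová and van Schuppen [4], [5]. Gonzalez et al. [2] extended the embedding to LSTM architectures. For RNNs with $\sigma'=P(\sigma)$, their construction has $n+nK$ states. Exponential changes of variables for RNNs appear in [6]. To our knowledge, no lower bound matching the embeddings of [1], [2] has been published.

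Algebraic relations between solutions of one autonomous differential equation have a long history. Our extremal activations are built from Rosenlicht's equation $y'=y^3-y^2$ [7]. For first-order equations, the dichotomy behind our formula is known; see [8, Theorem 3.5]. In higher dimension, Jaoui and Moosa [9] proved that if some Cartesian power of an algebraic vector field has a non-constant rational first integral, then so does its square. Theorem 2 below is a quantitative statement of this kind for translates, and it may also be derivable from their theory. We give a direct proof using Wronskians.

Section II fixes the definitions. Section III states the dimension formulas. Section IV applies them to the embedding of [1] and to standard activations, and Section V to minimality. All proofs are in the Appendix.

## II. Basic definitions

### A. Preliminaries

Let $\mathcal O$ be the ring of real analytic functions on $\mathbb R$ and $\mathcal M$ its field of fractions. We write $t$ for the identity function and $\tau_bh(t)=h(t+b)$. Transcendence degrees are over $\mathbb R$ unless stated otherwise. "Almost all" refers to Lebesgue measure.

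We use the following classical facts.

- Elements of a differential field are linearly dependent over its constants if and only if their Wronskian vanishes.
- In characteristic zero, elements of a field are algebraically independent if and only if their Kähler differentials are linearly independent.
- *Ostrowski* [10]. Let $L\subset\mathcal M$ be a differential field containing $\mathbb R$, and let $y_i\in\mathcal M$ satisfy $y_i'\in L$. If the $y_i$ are algebraically dependent over $L$, then a non-trivial real linear combination of them lies in $L$.
- *Ax* [11]. If $u_1,\dots,u_k\in\mathcal O$, $k\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}\mathbb R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})\ge k+1$.
- *Krener* [12]. If the Lie algebra generated by the vector fields of a system has full rank at the initial state, then the reachable set has non-empty interior.

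### B. Recurrent neural networks

An RNN is a system
$$\dot x=\vec\sigma(Ax+Bu),\qquad x(0)=x_0,\qquad y=Cx,$$
where $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$, and $\vec\sigma$ applies $\sigma$ to each coordinate. Inputs are piecewise constant, with values in a set $\mathcal U\subset\mathbb R^m$ of $K$ elements. The *shifts* of neuron $j$ are
$$\mathbf b_j=(e_j^TB\alpha)_{\alpha\in\mathcal U}\in\mathbb R^K.$$

**Assumption 1.** Throughout, $\sigma\in\mathcal O$ is non-constant and globally Lipschitz, and $Q(\sigma,\sigma',\dots,\sigma^{(k)})=0$ for some non-zero polynomial $Q$.

The integer $N$ of [1] is the number of functions $\xi_1,\dots,\xi_N\in\mathcal O$ chosen so that $\mathbb R(\xi_1,\dots,\xi_N)$ contains $\sigma$ and is closed under differentiation.

Let $\mathcal A$ be the algebra of scalar causal input-output maps that are analytic in the dwell times of the input. It is an integral domain [4, Theorem 4.4]. For $\alpha\in\mathcal U$, the derivation $D_\alpha$ differentiates the output when the input is continued by the value $\alpha$.

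The *observation algebra* $\mathcal A_{obs}(p)$ of an input-output map $p$ is the smallest subalgebra of $\mathcal A$ that contains the components of $p$ and is closed under all $D_\alpha$. We write
$$\operatorname{td}p=\operatorname{trdeg}\mathcal A_{obs}(p),\qquad \hat p=(D_\alpha p)_{\alpha\in\mathcal U}.$$
Besides its realization of $p$, the paper [1] constructs an auxiliary system with $nNK$ states that realizes $\hat p$.

### C. Rational systems

A rational system with $L$ states has the form
$$\dot\upsilon_i=\frac{P_{i,u}(\upsilon)}{Q_{i,u}(\upsilon)},\qquad y_k=\frac{h_{k,1}(\upsilon)}{h_{k,2}(\upsilon)},\qquad\upsilon(0)=\upsilon_0\in\mathbb R^L.$$
As in [1], solutions are understood after clearing denominators. An equation that reduces to $0=0$ would then impose nothing, so we exclude that case.

**Definition 1.** A rational realization is *nondegenerate* if at least one of the following holds:

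- (a) no denominator vanishes at $\upsilon_0$;
- (b) the state trajectories can be chosen so that all $\upsilon_i$ belong to $\mathcal A$ and no denominator evaluates to the zero element of $\mathcal A$.

Polynomial realizations are nondegenerate. The next statement adapts the standard argument of [3]–[5] to the state space $\mathbb R^L$.

**Proposition 1.** *Let $p$ be the input-output map of an RNN. Every nondegenerate rational realization of $p$ has at least $\operatorname{td}p$ states. There is one with at most $\operatorname{td}p+1$ states, evolving on a variety of dimension $\operatorname{td}p$. The extra state cannot always be avoided.*

### D. Invariants of an activation function

Put $R=\mathbb R[\sigma,\sigma',\dots]$ and let $F$ be its field of fractions. By Assumption 1, $F$ is finitely generated. Define
$$G=\{h\in F:\ \tau_bh\in F\text{ for all }b\in\mathbb R\}.$$
This is the largest translation-invariant subfield of $F$.

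**Definition 2.** Let $r=\operatorname{trdeg}F$ and $g=\operatorname{trdeg}G$. Let $\epsilon=1$ if $t$ is transcendental over $F$, and $\epsilon=0$ otherwise. Put
$$d_K=g+(r-g)K.$$

Thus $r$ is the least order of an autonomous algebraic differential equation for $\sigma$, and $1\le r\le N$.

For $\mathbf b\in\mathbb R^K$, let $E(\mathbf b)$ be the field generated by $\tau_{b_1}F,\dots,\tau_{b_K}F$. Let $\delta(\mathbf b)$ be its transcendence degree, and let $\epsilon(\mathbf b)\in\{0,1\}$ be the transcendence degree of $t$ over it.

## III. The dimension of rational realizations

The main result is the following.

**Theorem 1 (Dimension formula).**

*(a) Every RNN with $n$ neurons and $K$ input values satisfies*
$$\operatorname{td}\hat p\le nd_K,\qquad\operatorname{td}p\le nd_K+\epsilon\operatorname{rank}C.$$

*(b) Let $K\ge2$. There is a null set $\mathcal N\subset\mathbb R^K$, depending only on $\sigma$ and $K$, with the following property. If no $\mathbf b_j$ lies in $\mathcal N$, then for almost all $(A,C,x_0)$,*
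$$\operatorname{td}\hat p=nd_K,\qquad\operatorname{td}p=nd_K+\epsilon\min(n,n_y).$$
*The set $\mathcal N$ is invariant under adding a constant to all coordinates.*

**Remark 1.** If $B$ has no zero row, the condition on the shifts holds for almost all input sets $\mathcal U$, even when $m=1$. If $\mathcal U$ is affinely independent, as for one-hot inputs, it holds for almost all $B$.

Part (b) combines a statement about functions of one variable with a statement about networks.

**Theorem 2 (Translates).** *For every $\mathbf b\in\mathbb R^K$ we have $\delta(\mathbf b)\le d_K$ and $\epsilon(\mathbf b)\le\epsilon$. Both are equalities for almost all $\mathbf b$.*

In particular, $r$ and $g$ are determined by the cases $K=1$ and $K=2$. The key step is the next lemma.

**Lemma 1.** *Let $h_1,\dots,h_{r-g}\in R$ be a transcendence basis of $F$ over $G$. Let $S\subset\mathcal O$ be a countably generated $\mathbb R$-algebra closed under differentiation. For all but countably many $b$, the functions $\tau_bh_1,\dots,\tau_bh_{r-g}$ are algebraically independent over the fraction field of $S$.*

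Call $\mathbf b$ *exciting* if some $2(b_k-b_l)$ is not a period of $\sigma$, where $0$ counts as a period. For non-periodic $\sigma$, this says only that the $b_k$ are not all equal.

**Theorem 3 (Fixed input weights).** *Fix $\mathcal U$ and $B$ such that every $\mathbf b_j$ is exciting. Let $\mathcal W$ be a linear space of $n\times n$ matrices containing the diagonal matrices. For all $(A,C,x_0)\in\mathcal W\times\mathbb R^{n_y\times n}\times\mathbb R^n$ outside the zero set of a non-zero analytic function,*
$$\operatorname{td}\hat p=\sum_{j=1}^n\delta(\mathbf b_j),\qquad\operatorname{td}p=\sum_{j=1}^n\delta(\mathbf b_j)+\min\Big(n_y,\sum_{j=1}^n\epsilon(\mathbf b_j)\Big).$$

Consequently, Theorem 1(b) also holds within the symmetric matrices, or within any sparsity pattern that allows self-loops.

For prescribed weights, we obtain the growth in $K$ under the classical rank conditions [13]. The *accessibility rank condition* says that the Lie algebra generated by the vector fields has rank $n$. The *observability rank condition* says that the outputs and their iterated Lie derivatives include $n$ functions with non-zero Jacobian.

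**Theorem 4 (Fixed network).** *Let $A$ be invertible and let $B$ have no zero row. Suppose that, with a finite input set $\mathcal U_0$, the accessibility rank condition holds at $x_0$ and the observability rank condition holds at some point. Add $k$ further input values. For almost all choices of these values,*
$$\operatorname{td}p\ge n+n(r-g)k.$$

This matches Theorem 1(a) up to an additive term independent of $k$.

## IV. Application: optimality of the embedding

The first consequence is that all the laws allowed by Theorem 1 with $\epsilon=1$ occur for sigmoids. For these examples no genericity of the input values is needed.

**Theorem 5 (Extremal activations).** *Let $r\ge1$ and $0\le g\le r$. There is a bounded, strictly increasing activation with invariants $(r,g,1)$, which is the sum of the components of a solution of $N=r$ polynomial differential equations, and which has the following property. Let $K\ge2$ and let every row of $B$ be injective on $\mathcal U$. For almost all $(A,C,x_0)$, the least number of states of a nondegenerate rational realization is*
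$$n\big(g+(r-g)K\big)+\min(n,n_y).$$

Take $g=0$. If $n_y\ge n$, all $n+nNK$ states of the embedding in [1] are necessary. Even a scalar output requires $nNK+1$ states.

For the activations used in practice, $g$ is positive and the embedding can be shortened. Let $\Phi$ be the standard normal distribution function and $\nu=\min(n,n_y)$.

**Proposition 2 (Standard activations).** *Let $K\ge2$ and let every row of $B$ be injective on $\mathcal U$. For almost all $(A,C,x_0)$, the least number of states of a nondegenerate rational realization is as follows.*

| Activation | $r$ | $g$ | $\epsilon$ | Least number of states |
|---|---|---|---|---|
| tanh, logistic | 1 | 1 | 1 | $n+\nu$ |
| SiLU, $t/(1+e^{-t})$ | 2 | 2 | 0 | $2n$ |
| arctan | 2 | 1 | 0 | $n(K+1)$ |
| softplus, $\log(1+e^t)$ | 2 | 1 | 1 | $n(K+1)+\nu$ |
| GELU, $t\,\Phi(t)$ | 3 | 1 | 0 | $n(K+2)+\sum_j\kappa(\mathbf b_j)$ |

*Here $\kappa(\mathbf b)$ is the dimension of the $\mathbb Q$-span of the differences $b_k-b_1$.*

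**Example 1.** A generic GELU network needs $n(2K+1)$ states for generic input values. It needs only $n(K+3)$ for equally spaced scalar inputs. Hence the set $\mathcal N$ in Theorem 1 cannot in general be reduced to the tuples with repeated entries.

## V. Minimality of RNNs

An RNN is *$\sigma$-minimal* if no RNN with the same activation and fewer neurons has the same input-output map. By [1, Lemma 7], each of the conditions
$$\operatorname{td}p=n(1+NK),\qquad\operatorname{td}\hat p=nNK\tag{1}$$
implies $\sigma$-minimality. Theorem 1 decides when they can be used.

**Corollary 1.** *Let $K\ge2$.*

*(a) If $g>0$ or $N>r$, no RNN with activation $\sigma$ satisfies either condition in (1). If $g=0$ and $N=r$, the generic networks of Theorem 1(b) satisfy the second condition, and also the first when $n_y\ge n$.*

*(b) The condition $\operatorname{td}\hat p>(n-1)d_K$ implies $\sigma$-minimality. It holds for the generic networks of Theorem 1(b).*

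*(c) Let $\tilde\sigma$ be another activation satisfying Assumption 1, with corresponding number $\tilde d_K$. Every RNN with activation $\tilde\sigma$ that realizes $p$ has at least $\operatorname{td}\hat p/\tilde d_K$ neurons.*

For example, a tanh network that reproduces a generic arctan or softplus network with $n$ neurons must have at least $n(K+1)$ neurons.

## VI. Conclusions

For at least two input values, three integers attached to the activation determine the generic transcendence degree of an RNN. They therefore determine the size of its smallest nondegenerate rational realization to within one state. The embedding of [1] is optimal for suitable sigmoids of every order, and not for the standard activations of Proposition 2.

Two questions remain. One is the exact value for prescribed non-generic weights, where Theorem 4 leaves an additive constant. The other is the least dimension of a polynomial realization, for which our formulas give a lower bound.

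## Appendix: Proofs

### Proof of Lemma 1

The algebra $S$ has a countable basis over $\mathbb R$. Suppose the conclusion fails for uncountably many $b$. Then there are finitely many distinct monomials $m_i$ in $h_1,\dots,h_{r-g}$, and finitely many linearly independent $\ell_j\in S$, such that the functions
$$s\mapsto m_i(s+b)\ell_j(s)$$
are linearly dependent over $\mathbb R$ for uncountably many $b$. Note that the $m_i$ are linearly independent over $G$.

Let $\mathcal P$ be the ring of finite sums $\sum h(t)\ell(s)$ with $h\in R$ and $\ell\in S$. It consists of analytic functions on $\mathbb R^2$ and is closed under $\partial_t$ and $\partial_s$.

Form the Wronskian of the products $m_i(t)\ell_j(s)$ with respect to $\mathsf D=\partial_t+\partial_s$. It vanishes on uncountably many lines $t-s=b$, hence identically. So there are $\phi_{ij}$ in the fraction field of $\mathcal P$, not all zero, with
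$$\mathsf D\phi_{ij}=0,\qquad\sum_{i,j}\phi_{ij}(t,s)\,m_i(t)\ell_j(s)=0.\tag{2}$$

We claim that every $\phi=P/Q$ with $P,Q\in\mathcal P$ and $\mathsf D\phi=0$ has the form $\varphi(t-s)$ with $\varphi\in G$. Choose $s_0$ with $Q(\cdot,s_0)\ne0$ and put
$$\varphi(b)=P(s_0+b,s_0)/Q(s_0+b,s_0).$$
Since $\phi$ is constant along the lines $t-s=b$, we have
$$P(t,s)=\varphi(t-s)Q(t,s)$$
whenever $t-s$ lies outside a discrete set. Given any $s_1$, let $k$ be least with $\partial_s^kQ(\cdot,s_1)\ne0$. Differentiating $k$ times in $s$ at $s_1$ gives
$$\tau_{-s_1}\varphi=\frac{\partial_s^kP(\cdot,s_1)}{\partial_s^kQ(\cdot,s_1)}\in F.$$
All translates of $\varphi$ thus lie in $F$, which proves the claim.

Write $\phi_{ij}=\varphi_{ij}(t-s)$ and set $s=s_1$ in (2). This gives
$$\sum_i\Big(\sum_j\ell_j(s_1)\,\tau_{-s_1}\varphi_{ij}\Big)m_i=0.$$
The coefficients lie in $G$, so they vanish. Therefore $\sum_j\ell_j(s_1)\varphi_{ij}=0$ for every $i$ and every $s_1$. Linear independence of the $\ell_j$ forces all $\varphi_{ij}=0$, a contradiction. ∎

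### Proof of Theorem 2

Each $\tau_{b_k}F$ contains $G$ and has transcendence degree $r-g$ over it. Hence $\delta(\mathbf b)\le d_K$. If $t$ is algebraic over $F$, it is algebraic over $\tau_{b_1}F$. Hence $\epsilon(\mathbf b)\le\epsilon$.

For the converse, choose a transcendence basis of $F(t)$ inside $R[t]$ and translate it by $b_1$. Adjoin the functions $\tau_{b_k}h_i$ for $2\le k\le K$ and $1\le i\le r-g$. This gives $d_K+\epsilon$ elements of $E(\mathbf b)(t)$.

Apply Lemma 1 successively, with $S$ generated by $t$ and $\tau_{b_1}R,\dots,\tau_{b_{k-1}}R$. Independence is preserved at step $k$ for all but countably many $b_k$. The set of $\mathbf b$ for which the whole family is dependent is measurable, since it is a countable union of closed sets defined by vanishing Wronskians. By Fubini's theorem it is null. Outside it,
$$\delta(\mathbf b)+\epsilon(\mathbf b)\ge d_K+\epsilon,$$
so both upper bounds are attained. ∎

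### Proof of Theorem 1(a)

Evaluation along the state trajectory defines a homomorphism $\iota$ from the analytic functions on $\mathbb R^n$ to $\mathcal A$. It carries the Lie derivative along the vector field of the input $\alpha$ to $D_\alpha$.

Put $z=Ax$ and $\iota_j(h)=\iota(h(z_j))$ for $h\in\mathcal O$. Either $z_j$ is constant on the reachable set and $\iota_j$ takes values in $\mathbb R$, or the range of $z_j$ contains an interval and $\iota_j$ is injective. In the second case, let $E_j'$ be the image of $E(\mathbf b_j)$ in the fraction field of $\mathcal A$. In the first case, let $E_j'=\mathbb R$.

The compositum $E'=E_1'\cdots E_n'$ is closed under all $D_\alpha$ and contains the components of $\hat p$. The field $E'(\iota(Cx))$ is also closed under all $D_\alpha$, and it contains the components of $p$. Both fields are finitely generated. By Theorem 2,
$$\operatorname{td}\hat p\le nd_K,\qquad\operatorname{td}p\le nd_K+\operatorname{rank}C.$$

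If $\epsilon=0$, each $E_j'(\iota(z_j))$ has transcendence degree at most $d_K-1$ over $\mathbb R(\iota(z_j))$. Then $E'(\iota(x))$ has transcendence degree at most $n+n(d_K-1)=nd_K$. ∎

### Proof of Proposition 1

Consider a nondegenerate realization with $L$ states. Let $\mathcal L\subset\mathbb R(X_1,\dots,X_L)$ be the algebra generated by its output functions and their iterated Lie derivatives. The denominators involved are products of denominators of the system.

Evaluation along the state gives a surjective homomorphism $\mathcal L\to\mathcal A_{obs}(p)$. In case (b) of Definition 1 this is immediate. In case (a), evaluate for small dwell times, which determine an element of $\mathcal A$ by analyticity. Thus $\operatorname{td}p\le L$. If equality holds, the homomorphism preserves transcendence degree and so is injective.

The fraction field of $\mathcal A_{obs}(p)$ is a subfield of the finitely generated field $E'(\iota(Cx))$, so it is finitely generated. Choose a transcendence basis in $\mathcal A_{obs}(p)$. Choose also a primitive element over this basis, as a real linear combination of generators lying in $\mathcal A_{obs}(p)$.

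These $\operatorname{td}p+1$ elements are analytic functions of the state of the RNN. Their $D_\alpha$-derivatives and the outputs are rational functions of them, with denominators that are non-zero in $\mathcal A$. This is a nondegenerate realization, and its states satisfy an irreducible polynomial equation.

For the last assertion, take $n=1$, $A=C=1$, and the Jacobi elliptic function $\sigma=\operatorname{sn}$. Let $x_0$ not be an equilibrium for some input value. Then $\mathcal A_{obs}(p)$ contains $\iota(s)$ and $\iota(ss')$ for a translate $s$ of $\operatorname{sn}$. These generate a function field of genus one. A realization with $L=\operatorname{td}p$ would embed that field in $\mathbb R(X_1,\dots,X_L)$, contradicting Lüroth's theorem. ∎

### Proof of Theorem 3

Write $s_{j\alpha}=\tau_{e_j^TB\alpha}\sigma$. For invertible $A$, in the coordinates $z=Ax$, the vector fields of the RNN are
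$$f_\alpha=\sum_j\Big(\sum_la_{jl}s_{l\alpha}(z_l)\Big)\partial_j.$$
Let $E_j$ be the field $E(\mathbf b_j)$ in the variable $z_j$, and put $\delta_j=\delta(\mathbf b_j)$ and $E=E_1\cdots E_n$. Since the variables are separate, $\operatorname{trdeg}E=\sum_j\delta_j$.

**Step 1: one neuron.** Fix $j$ and omit it from the notation.

If $\tau_a\sigma=c\sigma$, then the linear growth bound on $\sigma$ forces $c=\pm1$, so $2a$ is a period. Since the shifts are exciting, there are $\alpha,\beta\in\mathcal U$ for which $\theta=s_\alpha/s_\beta$ is non-constant.

Put $X_\gamma=s_\gamma\,d/dt$. For words $w$ over $\mathcal U$, define
$$q_\emptyset=t,\qquad q_{w\gamma}=X_\gamma q_w.$$
For $k\ge1$, let $T_k$ be the field generated by the $q_w$ with $|w|\ge k$. It is closed under all $X_\gamma$. We claim that
$$T_k=E(\mathbf b)\quad\text{for every }k\ge1.\tag{3}$$

If $q_w$ is non-constant, then $q_{w\alpha}/q_{w\beta}=\theta$, so one of these two functions is non-constant. By induction, non-constant $q_w$ occur at every length. Hence $\theta\in T_k$ for all $k$, and also
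$$s_\gamma/s_\beta=X_\gamma\theta/X_\beta\theta\in T_k.$$

Now let $|w|=k-1$. Applying $X_\beta$ to $q_{w\alpha}=\theta q_{w\beta}$ gives
$$q_{w\beta}=\frac{q_{w\alpha\beta}-\theta\,q_{w\beta\beta}}{X_\beta\theta}\in T_{k+1}.$$
Therefore $q_{w\gamma}=(s_\gamma/s_\beta)q_{w\beta}\in T_{k+1}$ for every $\gamma$, and $T_k=T_{k+1}$. Finally, $T_1$ contains every $s_\gamma$ and is closed under $d/dt=s_\beta^{-1}X_\beta$. This proves (3).

We also need that the $X_\gamma$ have non-zero iterated brackets of every length. Suppose a non-zero bracket $\eta\,d/dt$ commuted with both $X_\alpha$ and $X_\beta$. Then $s_\alpha/\eta$ and $s_\beta/\eta$ would be constant, and so would $\theta$. Hence every non-zero bracket extends to a non-zero bracket that is one letter longer.

**Step 2: independent observables.** Let $c$ be the first row of $C$. Define
$$y_\alpha=\sum_jc_js_{j\alpha}(z_j),\qquad y_{w\gamma}=f_\gamma y_w.$$
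These functions belong to $E$ and depend polynomially on $(A,c)$. Along trajectories they give elements of $\mathcal A_{obs}(\hat p)$.

For $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $c=(1,\dots,1)$,
$$y_w=\sum_j\lambda_j^{|w|-1}q_{j,w}(z_j).$$
By (3), we can choose sets of words $W_1,\dots,W_n$ such that:

- $\{q_{j,w}:w\in W_j\}$ is a transcendence basis of $E_j$;
- every word of $W_{j+1}$ is longer than every word of $W_j$.

Express the Kähler differentials $dy_w$, for $w\in\bigcup_jW_j$, in the basis $\{dq_{j,w}:w\in W_j,\ 1\le j\le n\}$ of $\Omega_{E/\mathbb R}$. Their determinant is a polynomial in $(A,c)$ with coefficients in $E$.

At the diagonal parameters, expand this determinant along its $n$ blocks of columns. The terms correspond to partitions $(I_1,\dots,I_n)$ of the words with $|I_j|=\delta_j$. The term of a partition is an element of $E$ times the monomial
$$\prod_j\lambda_j^{\sum_{w\in I_j}(|w|-1)}.$$
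The monomial of $(W_1,\dots,W_n)$ comes from no other partition. Indeed, its exponent of $\lambda_1$ forces $I_1=W_1$, its exponent of $\lambda_2$ then forces $I_2=W_2$, and so on. Its coefficient is $\pm1$.

The determinant is therefore a non-zero polynomial on $\mathcal W\times\mathbb R^n$. Expanding its coefficients in an $\mathbb R$-basis of $E$ shows that it is non-zero outside a proper real algebraic set. For such $(A,c)$, the field $E$ is algebraic over the field generated by the $y_w$.

**Step 3: accessibility.** By Step 1, there is a word $w_j$ of length $j$ whose iterated bracket is non-zero for neuron $j$. Let $\Delta(A,z)$ be the determinant of the brackets of the $f_\alpha$ along $w_1,\dots,w_n$.

For diagonal $A$, the bracket along $w$ has the form
$$\sum_j\lambda_j^{|w|}\eta_{j,w}(z_j)\partial_j,$$
where $\eta_{j,w}\,d/dt$ is the corresponding bracket for neuron $j$. The coefficient of $\prod_j\lambda_j^j$ in $\Delta$ is $\prod_j\eta_{j,w_j}(z_j)\ne0$. Since invertible matrices are dense in $\mathcal W$, the analytic function $\det A\cdot\Delta(A,Ax_0)$ is not identically zero.

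Where this function is non-zero, the reachable set has interior by Krener's theorem. Then $\iota$ is injective, so algebraic independence of functions of $z$ passes to $\mathcal A$.

**Step 4: conclusion.** Steps 2 and 3 give $\operatorname{td}\hat p=\operatorname{trdeg}E$ and $\operatorname{td}p=\operatorname{trdeg}E(CA^{-1}z)$.

Let $J=\{j:\epsilon(\mathbf b_j)=1\}$. The $z_j$ with $j\in J$ are algebraically independent over $E$, and the other $z_j$ are algebraic over $E$. Thus $\operatorname{td}p-\operatorname{td}\hat p$ is the rank of the columns of $CA^{-1}$ indexed by $J$. This rank is $\min(n_y,|J|)$ outside a proper algebraic set. ∎

### Proof of Theorem 1(b)

Let $\mathcal N$ consist of the tuples that are not exciting or for which an inequality of Theorem 2 is strict. These conditions are unchanged by a common translation. The periods of $\sigma$ form a discrete set, so $\mathcal N$ is null for $K\ge2$. Now apply Theorem 3. ∎

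### Proof of Theorem 4

By accessibility, $\iota$ is injective, so we may work with functions of $z$. Let $O_0\subset O$ be the fraction fields of the observation algebras before and after the input values are added.

Let $H_j$ be generated by $z_j$ and the derivatives of all orders, including order zero, of the $s_{j\alpha}(z_j)$ with $\alpha\in\mathcal U_0$. Put $H=H_1\cdots H_n$. This field contains $O_0$ and is closed under all $\partial_j$.

Choose $o_1,\dots,o_n\in O_0$ with non-zero Jacobian. They are algebraically independent, and their Jacobian matrix has entries in $H$. For a new input value $\gamma$, we have $f_\gamma o_i\in O$. Hence the coefficients of $f_\gamma$ lie in the compositum $HO$. Since $A$ is invertible, every $s_{j\gamma}(z_j)$ lies in $HO$.

The field $HO$ is closed under the $f_\alpha$ with $\alpha\in\mathcal U_0$, and hence under their brackets. Some $n$ of these brackets form an invertible matrix over $H$. So $HO$ is closed under every $\partial_j$, and it contains all derivatives of the $s_{j\gamma}(z_j)$.

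Each map $\gamma\mapsto e_j^TB\gamma$ is onto $\mathbb R$. By Lemma 1 and Fubini's theorem, for almost all new input values these derivatives generate an extension of $H_j$ of transcendence degree at least $(r-g)k$. The variables $z_j$ are separate, so
$$\operatorname{trdeg}O\ge\operatorname{trdeg}O_0+\operatorname{trdeg}_H(HO)\ge n+n(r-g)k.\qquad∎$$

### Proof of Theorem 5

Define $\omega>0$ by $\omega+\log\omega=t$, and put $\rho=\omega/(1+\omega)$. Then $\rho$ is analytic, increases from $0$ to $1$, and satisfies
$$\rho'=\rho(1-\rho)^2.$$
Thus $1-\rho$ solves Rosenlicht's equation. Set $\mu_l=\pi^l$ and
$$\xi_i=\rho(it)\quad(1\le i\le r-g),\qquad\xi_{r-g+l}=\frac1{1+e^{-\mu_lt}}\quad(1\le l\le g).$$
The function $\sigma=\xi_1+\dots+\xi_r$ is bounded, strictly increasing and globally Lipschitz. Each $\xi_i$ solves a polynomial equation.

Let $b_1,\dots,b_K$ be distinct and put $\omega_{ik}=\omega(i(t+b_k))$. We claim that
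$$t,\quad\omega_{ik},\quad e^{\mu_lt}\quad\text{are algebraically independent.}\tag{4}$$
The functions $\log\omega_{ik}=i(t+b_k)-\omega_{ik}$ and $\mu_lt$, together with their exponentials, lie in the field generated by the functions in (4). By Ax's theorem, it suffices to show that the $\log\omega_{ik}$ and $\mu_lt$ are linearly independent over $\mathbb Q$ modulo constants.

A relation, with coefficient $m_{ik}$ on $\log\omega_{ik}$, makes $\sum m_{ik}\omega_{ik}$ an affine function. This function tends to $0$ at $-\infty$, so it is zero. For $t<-1$ we have the Lambert series
$$\omega(t)=\sum_{q\ge1}\frac{(-q)^{q-1}}{q!}e^{qt}.$$

Suppose that some $m_{ik}\ne0$, and take the least such $i$. Let $q>r$ be prime. An index $i'\le r$ that divides $iq$ must divide $i$. So only the index $i$ contributes to the coefficient of $e^{iqt}$, and
$$\sum_km_{ik}e^{iqb_k}=0.$$
As $q\to\infty$, the term with the largest $b_k$ and non-zero coefficient dominates, a contradiction. Hence all $m_{ik}=0$. The remaining coefficients vanish because the $\mu_l$ are linearly independent over $\mathbb Q$. This proves (4).

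Next, $\sigma,\dots,\sigma^{(r-1)}$ are polynomials in $\xi_1,\dots,\xi_r$. Their Jacobian at $\xi=0$ is the Vandermonde determinant of the distinct numbers $1,\dots,r-g,\mu_1,\dots,\mu_g$. So $\mathbb R(\xi)$ is algebraic over $F$.

By (4), $\delta(\mathbf b)=g+(r-g)K$ and $\epsilon(\mathbf b)=1$ for every tuple of distinct shifts. Theorem 2 identifies the invariants as $(r,g,1)$. Theorem 3 and Proposition 1 give the lower bound.

For the upper bound, take as states the functions $\rho(i(z_j+e_j^TB\alpha))$, the functions $e^{\mu_lz_j}$, and a basis of the linear forms in $Cx$. They satisfy a rational system whose denominators never vanish along trajectories. ∎

### Proof of Proposition 2

None of the activations is periodic, so Theorem 3 applies. We compute $\delta(\mathbf b)$ and $\epsilon(\mathbf b)$ for distinct shifts. The invariants then follow from Theorem 2.

*Tanh and logistic.* Here $F$ is $\mathbb R(e^{2t})$ or $\mathbb R(e^t)$, which is translation invariant. Thus $\delta(\mathbf b)=1$ and $\epsilon(\mathbf b)=1$.

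*SiLU.* The identity $(\sigma'-\sigma)/(1-\sigma)=1/(1+e^{-t})$ gives $F=\mathbb R(t,e^t)$. Thus $\delta(\mathbf b)=2$ and $\epsilon(\mathbf b)=0$.

*Arctan.* Since $t=-\sigma''/(2\sigma'^2)$, we have $F=\mathbb R(t,\sigma)$. The derivative of a non-trivial linear combination of the $\arctan(t+b_k)$ has a non-zero residue, so the combination is not rational. Ostrowski's theorem gives $\delta(\mathbf b)=K+1$, and $\epsilon(\mathbf b)=0$.

*Softplus.* Put $v=e^t$, so that $F=\mathbb R(v,\sigma)$. As functions of $v$, the derivatives of $t=\log v$ and of the $\log(1+e^{b_k}v)$ have simple poles at distinct points. By Ostrowski's theorem, these $K+1$ functions are algebraically independent over $\mathbb R(v)$. Thus $\delta(\mathbf b)=K+1$ and $\epsilon(\mathbf b)=1$.

*GELU.* We have $\sigma''=(2-t^2)\Phi'$, so $\sigma'''/\sigma''$ is a non-constant rational function of $t$. Hence $\mathbb R(t,\Phi',\Phi)$ is an algebraic extension of $F$, and $\epsilon(\mathbf b)=0$.

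The polynomials $P_k=-t^2/2-b_kt$ generate a free abelian group $\Gamma$ of rank $1+\kappa(\mathbf b)$. By Ax's theorem, the exponentials of a basis of $\Gamma$ are algebraically independent over $\mathbb R(t)$. So $L=\mathbb R(t,e^\Gamma)$ has transcendence degree $2+\kappa(\mathbf b)$.

Suppose that $\sum_kc_k\Phi(t+b_k)\in L$. Expand it as an iterated Laurent series in these exponentials, with coefficients in $\mathbb R(t)$. Differentiation acts termwise. The coefficient $\eta$ of $e^{P_k}$ therefore satisfies
$$\eta'-(t+b_k)\eta=c_k\Phi'(b_k).$$
A rational solution has no finite pole, and no non-zero polynomial is a solution. Hence $c_k=0$ for all $k$. Ostrowski's theorem gives $\delta(\mathbf b)=K+2+\kappa(\mathbf b)$.

The lower bounds now follow from Theorem 3 and Proposition 1. They are attained by the following states, where $z_{j\alpha}=z_j+e_j^TB\alpha$ and $Cx$ stands for a basis of its linear forms.

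- Tanh: $e^{2z_j}$ and $Cx$. Logistic: $e^{z_j}$ and $Cx$.
- SiLU: $x$ and $e^{z_j}$.
- Arctan: $x$ and $\arctan z_{j\alpha}$.
- Softplus: $e^{z_j}$, $\sigma(z_{j\alpha})$ and $Cx$.
- GELU: $x$, $\Phi(z_{j\alpha})$, and $e^{P(z_j)}$ for $P$ in a basis of the group $\Gamma$ of neuron $j$.

In each case the denominators never vanish along trajectories. ∎

### Proof of Corollary 1

By Theorem 1(a), either condition in (1) implies
$$NK\le d_K=rK-g(K-1).$$
Since $N\ge r$ and $K\ge2$, this forces $N=r$ and $g=0$.

Conversely, $g=0$ implies $\epsilon=1$. Otherwise $t$ would be algebraic over every translate of $F$. That would give $\delta(\mathbf b)\le1+(r-1)K<rK$ for all $\mathbf b$, contrary to Theorem 2. Theorem 1(b) now proves (a).

Part (c) is Theorem 1(a) applied to the second network. Part (b) follows from (c) with $\tilde\sigma=\sigma$, together with Theorem 1(b). ∎
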